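# Dimension-Free Rates for Two-Layer Nearest Neighbor Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $d$ irrelevant features, the learning curve of a nearest neighbor classifier can fall quickly and then stall until the sample size is nearly exponential in $d$. We show that running the method twice removes this slow phase. The first layer records distance-weighted label votes over wide neighborhoods, and the second is a $k$-NN rule on the vectors of votes. Consider any sub-Gaussian signal in $\mathbb R^m$ with a Hölder regression function, hidden in unknown directions among $d$ features independent of it. The excess risk is then at most $Cd^An^{-a}$, where $C$, $A$ and $a>0$ depend only on the signal. If the votes are taken at randomly shifted points, $a$ can be arbitrarily close to the minimax exponent in dimension $m$. Without shifts, the rule adapts to unknown symmetries of the data. No one-layer rule has a guarantee of this form, however it weights or selects neighbors by distance and label.

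## 1 Introduction

A power-law learning curve is valuable because each doubling of the data buys a predictable gain. For nonparametric methods, classical theory only promises an exponent inversely proportional to the dimension. Can a nearest neighbor method follow a power law whose exponent does not deteriorate as irrelevant features are added? Can it do so for all data distributions of this kind, with no later slowdown?

We study these questions in binary classification. Given i.i.d. copies of $(X,Y)$ with $Y\in\{0,1\}$, let $\eta(x)=\mathbb P[Y=1\mid X=x]$ and $f^*=\mathbf 1\{\eta\ge1/2\}$. The expected excess risk of a learned classifier $\hat f$ is
$$\mathcal E(\hat f)=\mathbb P[\hat f(X)\ne Y]-\mathbb P[f^*(X)\ne Y]=\mathbb E\big[|2\eta(X)-1|\,\mathbf 1\{\hat f(X)\ne f^*(X)\}\big].$$

Our starting point is the work of Yang and Zhang [YZ25], who found two opposite behaviors of $k$-NN in high dimension.

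- *A fast rate.* For logistic regression with a standard Gaussian design, a vote over a constant fraction of the sample has excess risk $O(d/n)$.
- *A slow phase.* If the two relevant coordinates are instead uniform on a rectangle, the excess risk stays above a constant for every $k$ as long as $n\le e^{cd/\log d}$.

They left open the design of better nearest neighbor classifiers. Both of their examples are instances of the following model.

**Definition 1.** A *signal* is a distribution $Q$ of $(U,Y)\in\mathbb R^m\times\{0,1\}$ with two properties. First, $\mathbb Ee^{c\|U\|^2}<\infty$ for some $c>0$. Second, on the support $\mathcal U$ of $U$, the function $\eta(u)=\mathbb P[Y=1\mid U=u]$ satisfies
$$|\eta(u)-\eta(u')|\le L\|u-u'\|^\beta,\qquad \beta\in(0,1].\tag{1}$$
The features are $X=(U,Z)\in\mathbb R^{m+d}$, observed in an unknown orthonormal basis. Here $d\ge 1$, $Z$ is independent of $(U,Y)$, and $\mathbb Ee^{Z_i^2/4}\le2$ for each $i$. A *noise scale* is any number $\sigma\ge d$. If the coordinates of $Z$ are independent, any $\sigma\ge\sqrt d$ is allowed.

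We prove that one nearest neighbor rule avoids the slow phase on this entire class. A vote over a wide neighborhood can be a poor prediction of the label. However, it can be measured accurately, and its population value depends on $U$ alone. We therefore use the votes to decide which points are neighbors.

### 1.1 Contributions

**A power law for every signal.** The two-layer rule has excess risk at most $Cd^An^{-a}$ for every signal (Theorem 2). All its weights are nonnegative, and its only input besides the data is $\sigma$. The choice $\sigma=m+d$, the ambient dimension, is always valid.

**Minimax exponents and unknown symmetries.** With shifted votes, the rule attains the $m$-dimensional minimax exponent for every signal (Theorem 3). Without shifts, and when $U$ has a density, its regression error at a typical point has the exponent corresponding to the dimension of $\mathbb R^m/\mathsf G$. Here $\mathsf G$ is the unknown symmetry group of the signal (Theorem 2).

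**The modified logistic model.** On the hard example of [YZ25], the excess risk tends to zero once $n\ge d^{2+\delta}$, for any fixed $\delta>0$ (Corollary 1).

**A depth separation.** Consider any rule that sees only the query, the labels and the distances to the query. There is a one-dimensional Lipschitz signal on which it is inconsistent at $n=d^B$ for every integer $B$ (Theorem 4).

**Connection to previous results.** To our knowledge, earlier guarantees for nearest neighbor rules on fully supported high-dimensional data either have exponents that vanish with the dimension or require a special relation between the classes. Our theorems need no linear boundary, class separation or moment nondegeneracy. As in [YZ25], they describe the learning curve of a fixed distribution, so the constants and the power of $d$ depend on the signal. Appendix A discusses other work, including algorithms that estimate the relevant subspace.

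### 1.2 Background on Nearest Neighbor Classifiers

The $k$-NN classifier takes a majority vote among the $k$ training points closest to the query. Its analysis usually combines (1) with the margin condition
$$\mathbb P[0<|\eta(X)-1/2|\le t]\le C_0t^\alpha\quad\text{for all }t>0.\tag{2}$$
We allow $\alpha=0$, in which case (2) always holds. In dimension $D$, with no lower bound on the density, the minimax excess risk is of order
$$n^{-\frac{(1+\alpha)\beta}{(2+\alpha)\beta+D}}\tag{3}$$
by [AT07, Section 4]. Nearest neighbor methods adapt to the intrinsic dimension of the support of $X$ [Kpo11, CD14]. In Definition 1, that dimension can be $m+d$.

**Notations.** Let $\lambda=\log n$, and let $B_R$ be the closed ball of radius $R$ about the origin of $\mathbb R^m$. Our rules are translation invariant, so we assume $\mathbb EU=0$. For a polynomial $p$, let $\|p\|_1$ be the sum of the absolute values of its coefficients.

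The constants $c,C$ and the meaning of "large $n$" may depend on the signal, but never on $d$, $\sigma$ or the law of $Z$. We write $x\lessapprox y$ if $x\le Ce^{C\sqrt{\log n}}y$, so the hidden factor is $n^{o(1)}$.

## 2 Two-Layer Nearest Neighbors

### 2.1 The Classifier

Split a sample of size $2n$ into halves $(X_i,Y_i)_{i\le n}$ and $(X_i',Y_i')_{i\le n}$. Set $J=\lceil\lambda^2\rceil$ and $h=e^{-\sqrt\lambda}/\sigma$.

**First layer.** The soft (Nadaraya–Watson) vote at $x$ is
$$\hat F(x,t)=\frac{\sum_{i}Y_i\,e^{-t\|X_i-x\|^2}}{\sum_{i}e^{-t\|X_i-x\|^2}}.$$
We consider two feature maps:
$$\text{plain: }\ \hat\Phi(x)=\big(\hat F(x,jh)\big)_{j\le J},\qquad\text{shifted: }\ \hat\Phi(x)=\big(\hat F(x+\xi_i,jh)\big)_{i,j\le J}.$$
The shifts $\xi_1,\dots,\xi_J\sim\mathcal N(0,I_{m+d})$ are drawn once, independently of each other and of the data.

**Second layer.** Order the second half by $\|\hat\Phi(X_i')-\hat\Phi(x)\|$, breaking ties by index. Let $\bar Y_k(x)$ be the average of the first $k$ labels, and let
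$$I_k=\big[\bar Y_k-2\sqrt{\lambda/k},\ \bar Y_k+2\sqrt{\lambda/k}\big].$$
Following the Lepski-type rule of [GN97], let $\hat k$ be the largest $k\le n$ with $I_1\cap\dots\cap I_k\neq\emptyset$. The output is
$$\hat\eta(x)=\bar Y_{\hat k}(x),\qquad\hat f(x)=\mathbf 1\{\hat\eta(x)\ge1/2\}.$$
Up to logarithmic factors, training takes $n^2(m+d)$ operations and a prediction takes $n(m+d)$.

### 2.2 What the Votes Determine

At $x=(u,z)$, the factor $\mathbb Ee^{-t\|Z-z\|^2}$ cancels from the population vote:
$$\frac{\mathbb E[Ye^{-t\|X-x\|^2}]}{\mathbb E[e^{-t\|X-x\|^2}]}=\frac{\mathbb E[Ye^{tW}]}{\mathbb E[e^{tW}]}=:F(u,t),\qquad W=2\langle U,u\rangle-\|U\|^2.\tag{4}$$
Let $\Phi(u)$ be the corresponding population version of $\hat\Phi(x)$.

**Lemma 1.** For $R\ge1$, $u\in B_R$ and $|t|\le c/R$,
$$F(u,t)=\mathbb EY+\sum_{j\ge1}M_j(u)t^j,$$
where $M_j$ is a polynomial of degree at most $j$ with $\|M_j\|_1\le C^j$.

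In particular,
$$M_1=\mathbb E[(Y-\mathbb EY)W],\qquad M_2=\tfrac12\mathbb E[(Y-\mathbb EY)(W-\mathbb EW)^2].\tag{5}$$
The next lemma shows that votes over wide neighborhoods determine the regression function.

**Lemma 2.** Suppose $v,v'\in\mathbb R^m$ satisfy $M_j(v)=M_j(v')$ for all $j$. Then for all $u,u'\in\mathcal U$,
$$|\eta(u)-\eta(u')|\le2L\big(\|u-v\|^\beta+\|u'-v'\|^\beta\big).$$

Recovering $\eta(u)$ from the votes at a single point would require an unstable analytic continuation from $t\approx0$ to $t=\infty$. The second layer avoids it by learning the map from votes to labels.

### 2.3 Excess Risk Bounds via the Geometry of Votes

**Definition 2.** Let $\ell,r\ge1$, $b\ge0$, $\gamma\in(0,1]$, and put $\Psi=\sigma^\ell\Phi$. The first layer has *type* $(\ell,b,r,\gamma)$ on a Borel set $E\subseteq\mathcal U$ if the following hold for large $n$. In the shifted case they need only hold with probability $1-1/n$ over the shifts.

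- **(C1)** $|\eta(u)-\eta(u')|\lessapprox\|\Psi(u)-\Psi(u')\|^\gamma$ for all $u\in E\cap B_\lambda$ and $u'\in\mathcal U\cap B_\lambda$.
- **(C2)** For every $s\in(0,1]$, the set $\Psi(\mathcal U\cap B_\lambda)$ can be covered by $\lessapprox\sigma^bs^{-r}$ sets of diameter at most $s$.

**Theorem 1.** Suppose the first layer has type $(\ell,b,r,\gamma)$ on $E$. There is $v_0\lessapprox(\sigma^{2\ell}/n)^{\gamma/2}$ such that, for $v_0\le v\le1$,
$$\mathbb P\big[U\in E,\ |\hat\eta(X)-\eta(X)|>v\big]\lessapprox\frac{\sigma^b}{n\,v^{2+r/\gamma}}.\tag{6}$$
The constants may depend on $E$. If $E=\mathcal U$ and (2) holds, then
$$\mathcal E(\hat f)\lessapprox\Big(\frac{\sigma^b}{n}\Big)^{\frac{(1+\alpha)\gamma}{(2+\alpha)\gamma+r}}+\Big(\frac{\sigma^{2\ell}}{n}\Big)^{\frac{(1+\alpha)\gamma}2}.\tag{7}$$

The first term is the cost of nearest neighbors in dimension $r$. The second is the cost of estimating the votes. The proofs for this section are in Appendix B.

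## 3 Power Laws and Depth Separation

It remains to show that every signal has a finite type. The proofs are in Appendix C.

### 3.1 Power Laws for Every Signal

Consider the polynomials $p_j(u,u')=M_j(u)-M_j(u')$ in $2m$ variables. By Hilbert's basis theorem, there is a smallest $\ell\ge1$ such that every $p_j$ lies in the ideal generated by $p_1,\dots,p_\ell$.

Let $\mathsf G$ be the compact group of orthogonal maps $g$ for which $(gU,Y)$ has law $Q$, and put
$$r=m-\max_u\dim(\mathsf Gu).$$
This is the dimension of $\mathbb R^m/\mathsf G$, and $1\le r\le m$.

**Theorem 2.** For every signal, the plain two-layer rule has the following properties.

**(a)** There is $\gamma\in(0,\beta]$, depending only on the signal, such that under (2),
$$\mathcal E(\hat f)\lessapprox\Big(\frac{\sigma^{(\ell-1)r}}{n}\Big)^{\frac{(1+\alpha)\gamma}{(2+\alpha)\gamma+r}}+\Big(\frac{\sigma^{2\ell}}{n}\Big)^{\frac{(1+\alpha)\gamma}2}.$$
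In particular, for $\sigma=m+d$, we have $\mathcal E(\hat f)\le Cd^An^{-a}$ for all $n$ and $d$, where $C$, $A$ and $a>0$ depend only on the signal.

**(b)** If $U$ has a density, then for every $\delta>0$,
$$|\hat\eta(X)-\eta(X)|\le n^\delta\left[\Big(\frac{\sigma^{(\ell-1)r}}{n}\Big)^{\frac{\beta}{2\beta+r}}+\Big(\frac{\sigma^{2\ell}}{n}\Big)^{\frac\beta2}\right]$$
with probability tending to one as $n\to\infty$, uniformly in $d$, $\sigma$ and the law of $Z$.

**Proof Sketch.** Let $\rho(u,u')=\max_{j\le\ell}|p_j(u,u')|$. A quantitative division argument bounds every higher Taylor coefficient by a multiple of $\rho$. This gives $\rho\lessapprox\|\Psi(u)-\Psi(u')\|$ with no additive error, which is why the learning curve has no plateau. Lemma 2 and a Łojasiewicz inequality show that $\eta$ is Hölder continuous with respect to $\rho$. Sard's theorem improves the exponent to $\beta$ at almost every point. Finally, the votes are constant on orbits of $\mathsf G$, so their range has dimension at most $r$.

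**Remark 1 (Unknown symmetries).** Let $U$ be a symmetric $q\times q$ matrix whose law is invariant under orthogonal conjugation, and let the label depend on its eigenvalues. Then $m=q(q+1)/2$, while $r\le q$. The rule obtains the exponent for dimension $q$ in (b) without knowing that the data are matrices.

**Remark 2 (Correlated designs).** Suppose $(U,Z)$ has identity covariance, and we observe its image under an unknown invertible linear map. This covers multi-index models with any nondegenerate Gaussian design. Run the plain rule with the Mahalanobis distance of the first half of the sample. Then Theorem 2 holds with $d^4\sigma^{2\ell}$ in place of $\sigma^{2\ell}$.

### 3.2 Minimax Exponents with Shifted Votes

The exponent $\gamma$ in Theorem 2(a) reflects singularities of the map $(M_1,\dots,M_\ell)$. Shifts remove this loss, at the price of the adaptation to symmetry. Define decreasing subspaces by $\mathcal K_0=\mathbb R^m$ and
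$$\mathcal K_j=\{v:\ \partial_vM_i\equiv0\text{ for all }i\le j\}.$$
Let $\ell_*\ge1$ be the first index from which $\mathcal K_j$ is constant, and let $b_*=\sum_{j<\ell_*}\operatorname{codim}\mathcal K_j$.

**Theorem 3.** For every signal satisfying (2), the shifted two-layer rule has
$$\mathcal E(\hat f)\lessapprox\Big(\frac{\sigma^{b_*}}{n}\Big)^{\frac{(1+\alpha)\beta}{(2+\alpha)\beta+m}}+\Big(\frac{\sigma^{2\ell_*}}{n}\Big)^{\frac{(1+\alpha)\beta}2}.$$

The first exponent is the minimax exponent (3) for a learner that observes $U$ directly. The second is at least as large whenever $m\ge2$ or $\beta\ge1/2$. Statements about minimax exponents in this paper refer to this range, with $r$ in place of $m$ for Theorem 2(b).

**Proof Sketch.** Values at Gaussian shifts determine the polynomials $M_j(u+\cdot)-M_j(u'+\cdot)$ for $j\le\ell_*$. These in turn control the derivatives $\partial_{u-u'}M_j$. Hence the distance between vote vectors controls the Euclidean distance modulo $\mathcal K_{\ell_*}$, and Lemma 2 gives (C1) with $\gamma=\beta$.

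**Remark 3 (The power of $d$).** By (5), the quadratic part of $M_2$ is $2u^\top Hu$, where $H=\mathbb E[(Y-\mathbb EY)UU^\top]$. If $H$ is nonsingular, then $\ell_*\le2$ and $b_*\le1$. With $\sigma=\sqrt d$, the power law then starts at about $n=d^2$, whatever the fixed value of $m$.

There is no universal bound on $\ell$ or $\ell_*$. If $\eta-1/2$ is orthogonal to all polynomials of degree at most $2j$, then $M_1=\dots=M_j=0$.

### 3.3 The Modified Logistic Regression Model

In the hard example of [YZ25], $U$ is uniform on $[-1,1]\times[-4,4]$, $Z\sim\mathcal N(0,I_d)$, and $\eta(u)=1/(1+e^{u_2-2u_1})$.

**Corollary 1.** In this model, the plain two-layer rule with $\sigma=\sqrt d$ satisfies
$$\mathcal E(\hat f)\lessapprox(d/n)^{2/5}+d^2/n.$$

By [YZ25, Theorem 5], $k$-NN needs $e^{cd/\log d}$ samples to reach a small constant excess risk here. The two-layer rule needs $d^{2+o(1)}$.

### 3.4 One Layer Is Not Enough

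A *one-layer rule* is a family of classifiers, indexed by $n$ and $d$, whose prediction is a possibly randomized function of $x$ and $(\|X_i-x\|,Y_i)_{i\le n}$. This includes $k$-NN with $k$ chosen adaptively from these data, rank or distance weights of either sign [Sam12], and extrapolation across scales [OS20].

**Theorem 4.** For every one-layer rule, there is a signal with $U$ uniform on $[0,1]$ and $\eta$ 1-Lipschitz such that, for $Z\sim\mathcal N(0,I_d)$ and every integer $B\ge1$,
$$\limsup_{d\to\infty}\mathcal E(\hat f_{n,d})>0\qquad\text{when }n=d^B.$$

On this signal, the one-layer rule satisfies no bound of the form $Cd^An^{-a}$. Both two-layer rules do.

**Proof Sketch.** The squared distance contains noise of order $\sqrt d$, so $d^B$ samples reveal only finitely many moments of its signal part. We build $\eta$ from bumps with random signs and increasingly many vanishing moments. For each $B$, all but finitely many of the signs are invisible.

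## 4 Conclusions and Discussions

Irrelevant features can force a slow phase on any one-layer rule. A second layer replaces it by a power law for every signal, and the number of irrelevant features enters only through a polynomial factor.

The analysis has limitations. The constants are not explicit, and the bandwidths were chosen to keep the proofs short. We do not claim that the powers of $d$ are optimal, and further layers might reduce them. The exact cancellation in (4) uses soft votes, and we do not know whether votes based on ranks alone give the same power laws. Nonlinear dependence between relevant and irrelevant features also remains open.

## Appendix A. Additional Related Works

**Distances as features.** Using predictions as features is the stacking idea of [Wol92]. Describing a point by its distribution of distances appears in [Mém11]. The closest algorithms to ours apply $k$-NN to class-wise distance summaries [DG16, HRS15, GGBG24]. The high-dimensional theory in [DG16, GGBG24] gives perfect classification when the classes separate as the dimension grows. Here the signal is fixed and the classes may overlap. Rates for $k$-NN after a given transformation are studied in [RRLZ20], and a single soft vote at exponential sample sizes is analyzed in [ZP24].

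**Estimating the structure explicitly.** The relevant subspace can be learned by optimizing a bandwidth matrix [CL19] or by estimating gradients [TWKS14]. Our shifted votes are related in spirit to the latter. Vempala and Xiao [VX11] use moment tensors in the same product model, under a moment-distinguishability assumption. For Gaussian designs, the spectral method of [DLB25] attains powers of $d$ that match low-degree lower bounds, and we do not improve on those powers. Rates in the quotient dimension are known for a given group [TJ23] and through a search over subgroups [CA24]. See also [STJJ26] on symmetry discovery. Our rules estimate neither a subspace nor a group.

**Tools.** Controlling an analytic family through the ideal of its Taylor coefficients goes back to Bautin. Lemma 5 is a division estimate of the kind used in [FY97], and we include a proof. Theorem 4 uses moment matching, as in [WY20].

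## Appendix B. Proofs for Section 2

**Proof of Lemma 1.** For complex $u$ and $t$ with $\max_i|u_i|\le R$ and $|t|\le c/R$, we have $|tW|\le c(2\sqrt m\|U\|+\|U\|^2)$. For small $c$, dominated convergence gives $\mathbb E|e^{tW}-1|\le1/2$. Hence $F$ is holomorphic on this polydisc and $|F|\le3$.

Cauchy's estimate gives $|M_j(u)|\le3(R/c)^j$ there, for every $R\ge1$. So the entire function $M_j$ is a polynomial of degree at most $j$. Taking $R=1$ bounds each of its at most $(j+1)^m$ coefficients by $3c^{-j}$. Halving $c$ gives convergence on the stated closed range. ∎

We will use the following consequence. For large $n$,
$$|M_j(u)-M_j(u')|\le\lambda^{Cj}\|u-u'\|\qquad\text{for all } j\ge1\text{ and }u,u'\in B_{2\lambda}.\tag{8}$$

**Proof of Lemma 2.** The functions $F(v,\cdot)$ and $F(v',\cdot)$ are real analytic on $(0,\infty)$ and agree near zero. They therefore agree for all $t>0$.

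The value $F(v,t)$ is the mean of $\eta(U)$ under the law tilted by $e^{-t\|U-v\|^2}$. Let $\delta=\|u-v\|$ and $\epsilon>0$. Since $u\in\mathcal U$, we have $\mathbb P[\|U-v\|\le\delta+\epsilon]>0$. The tilted mass of $\{\|U-v\|>\delta+2\epsilon\}$ is at most
$$\frac{e^{-t(\delta+2\epsilon)^2}}{e^{-t(\delta+\epsilon)^2}\,\mathbb P[\|U-v\|\le\delta+\epsilon]},$$
which tends to zero as $t\to\infty$. Off this set, $\|U-u\|\le2\delta+2\epsilon$. Thus $\limsup_{t\to\infty}|F(v,t)-\eta(u)|\le L(2\delta)^\beta$. The same argument applies to $(u',v')$, and the triangle inequality finishes the proof. ∎

**Lemma 3.** Let $x=(u,z)$ with $\|u\|\le2\lambda$ and $\|z\|_\infty\le2\lambda$, and let $0\le t\le Jh$. For large $n$,
$$\mathbb P\big[|\hat F(x,t)-F(u,t)|>C\sqrt{\lambda/n}\big]\le n^{-3}.$$

*Proof.* Write $\|X-x\|^2=S+N$, where $S=\|U-u\|^2$, $N=\sum_iN_i$ and $N_i=(Z_i-z_i)^2$. Then $\mathbb ES\le C\lambda^2$ and $\mathbb EN_i^2\le C\lambda^4$. Let $V=e^{-t(S+N)}/\mathbb Ee^{-t(S+N)}$ and $p=3\lambda$. By Jensen's inequality,
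$$V\le e^{t\mathbb ES}e^{-t(N-\mathbb EN)}.$$
Since $t\le2\lambda^2e^{-\sqrt\lambda}/\sigma$, the first factor is bounded. If $\sigma\ge d$, so is the second, because $N\ge0$ and $t\,\mathbb EN\le C$. If the $Z_i$ are independent and $\sigma\ge\sqrt d$, we use $e^{-y}\le1-y+y^2/2$ for $y\ge0$ to get
$$\mathbb Ee^{-pt(N-\mathbb EN)}\le\exp\Big(\tfrac12p^2t^2\sum_i\mathbb EN_i^2\Big)\le C.$$
In both cases $\|V\|_{L^p}\le C$.

Let $V_i$ be the copy of $V$ computed from $X_i$. Put $\bar V=\frac1n\sum_iV_i$ and $\bar A=\frac1n\sum_i(Y_i-F)V_i$. Then $\hat F-F=\bar A+(\hat F-F)(1-\bar V)$, so
$$|\hat F-F|\le|\bar A|+|1-\bar V|.$$
Both $\bar A$ and $1-\bar V$ are averages of centered i.i.d. variables. The Marcinkiewicz–Zygmund inequality bounds their $L^p$ norms by $C\sqrt{p/n}$. Markov's inequality gives the claim, since $e^{-p}=n^{-3}$. ∎

**Proof of Theorem 1.** We may assume that $n$ is large and $\sigma^2\le n$, since otherwise we can take $v_0>1$. In particular, $d\le n$.

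*Step 1: a good event.* With probability at least $1-C/n$, conditions (C1) and (C2) hold together with the following.

1. The query, all the $X_i'$ and all the shifts have signal part in $B_\lambda$, and their other coordinates are at most $\lambda$ in absolute value. This follows from the sub-Gaussian tails.
2. At the query and at every $X_i'$, we have $\|\hat\Phi-\Phi\|\le\nu$, where $\nu\lessapprox n^{-1/2}$. This follows from Lemma 3 and a union bound, because these points and the shifts are independent of the first half.
3. For every $k$, the average $\bar Y_k(X)$ is within $\sqrt{\lambda/k}$ of the average of $\eta$ over the same neighbors. This follows from Hoeffding's inequality, because the ordering does not use the labels $Y_i'$.

*Step 2: bias.* Let $s_k$ be the $k$th smallest value of $\|\Psi(U_i')-\Psi(U)\|$. On the good event, each of the first $k$ neighbors is within $\Psi$-distance $s_k+4\sigma^\ell\nu$ of $U$. If $U\in E$, then (C1) gives
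$$\max_{i\le k}|\eta(U'_{(i)})-\eta(U)|\le\Lambda\big(s_k+\sigma^\ell/\sqrt n\big)^\gamma\tag{9}$$
for a deterministic $\Lambda$ with $\lambda\le\Lambda\lessapprox1$. Set
$$v_0=7\Lambda\big(2\sigma^\ell/\sqrt n\big)^\gamma,\qquad k=\lceil36\lambda/v^2\rceil,\qquad s=\tfrac12\big(v/(7\Lambda)\big)^{1/\gamma}.$$
For $v_0\le v\le1$, we have $k\le n$ and $v/7\le\sqrt{\lambda/k}\le v/6$.

If $s_k\le s$, the right side of (9) is at most $v/7\le\sqrt{\lambda/k}$. Then $\eta(U)\in I_j$ for all $j\le k$. It follows that $\hat k\ge k$ and that $I_{\hat k}$ meets $I_k$. Hence $|\hat\eta(X)-\eta(X)|\le6\sqrt{\lambda/k}\le v$.

*Step 3: the radius.* Condition on the shifts. By (C2), partition $\mathcal U\cap B_\lambda$ into $N\lessapprox\sigma^bs^{-r}$ cells of $\Psi$-diameter at most $s$. If $U\in B_\lambda$ and $s_k>s$, the cell of $U$ contains at most $k$ of the points $U,U_1',\dots,U_n'$. At most $Nk$ of these points lie in such cells. By exchangeability, the event has probability at most $Nk/(n+1)$.

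Substituting $k$ and $s$ proves (6), whose right side also absorbs the failure probability $C/n$.

*Step 4: excess risk.* Let $T=|\hat\eta(X)-\eta(X)|$. If $\hat f(X)\ne f^*(X)$, then $|\eta(X)-1/2|\le T$. By (2) and by integrating (6), for $v\ge v_0$,
$$\mathcal E(\hat f)\le2C_0v^{1+\alpha}+2\mathbb E[T\mathbf 1\{T>v\}]\lessapprox v^{1+\alpha}+\frac{\sigma^b}{nv^{1+r/\gamma}}.$$
Taking $v=\max\{v_0,(\sigma^b/n)^{1/(2+\alpha+r/\gamma)}\}$ gives (7). ∎

## Appendix C. Proofs for Section 3

### C.1 Two Lemmas on Taylor Coefficients

**Lemma 4.** Fix $\ell$ and $C$, and let $K=\lambda^C$. Suppose $g(t)=\sum_{j\ge1}a_jt^j$ and $\rho\ge0$ satisfy
$$|a_j|\le K^j\rho\ \text{ for all }j,\qquad\max_{j\le\ell}|a_j|\ge\rho/K.$$
Then, for large $n$, we have $\rho\lessapprox\sigma^\ell\max_{i\le\ell}|g(ih)|$.

*Proof.* The matrix $(i^j)_{1\le i,j\le\ell}$ is invertible and $h\le1$. Therefore
$$\max_{i\le\ell}\Big|\sum_{j\le\ell}a_j(ih)^j\Big|\ge c\max_{j\le\ell}|a_j|h^j\ge ch^\ell\rho/K.$$
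The remaining terms contribute at most $2(K\ell h)^{\ell+1}\rho$. Since $h\le e^{-\sqrt\lambda}$, this is at most half the lower bound for large $n$. Finally, $h^{-\ell}\lessapprox\sigma^\ell$. ∎

**Lemma 5.** Let $p_j\in\mathbb R[y_1,\dots,y_q]$, for $j\ge1$, have degree at most $j$ and satisfy $\|p_j\|_1\le C^j$. Suppose they all lie in the ideal generated by $p_1,\dots,p_\ell$. Then there is $C'$ such that, for all $j$, all $R\ge2$ and all $\|y\|_\infty\le R$,
$$|p_j(y)|\le R^{C'j}\max_{i\le\ell}|p_i(y)|.$$

*Proof.* We may assume the ideal is nonzero. Take a finite monic Gröbner basis for the lexicographic order $y_1>\dots>y_q$ [CLO15, Chapter 2]. Write its elements as $g_a=y^{\mu_a}-\tau_a$, where $y^{\mu_a}$ is the leading monomial.

Choose an integer $N$ larger than every $\deg g_a$ and such that $2^{-N}\|\tau_a\|_1\le1/2$ for all $a$. Put $w_i=R^{N^{q+1-i}}$, and define
$$\Big\|\sum_\mu c_\mu y^\mu\Big\|_w=\sum_\mu|c_\mu|w^\mu.$$
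By comparing base-$N$ expansions, every monomial $y^\mu$ of $\tau_a$ has $w^\mu\le R^{-N}w^{\mu_a}$. Hence $\|\tau_a\|_w\le w^{\mu_a}/2$.

Run the division algorithm on $p_j$. Each step replaces a leading term $cy^{\mu+\mu_a}$ by $cy^\mu\tau_a$ and adds $cy^\mu$ to the $a$th quotient. This lowers the norm of the dividend by at least $|c|w^{\mu+\mu_a}/2\ge|c|w^\mu/2$. The algorithm ends at zero because $p_j$ is in the ideal. Thus $p_j=\sum_a\theta_ag_a$ with
$$\sum_a\|\theta_a\|_w\le2\|p_j\|_w\le2(Cw_1)^j.$$
For $\|y\|_\infty\le R$, we have $|\theta_a(y)|\le\|\theta_a\|_w$. Each $g_a$ is a fixed polynomial combination of $p_1,\dots,p_\ell$, so $|g_a(y)|\le R^{C''}\max_{i\le\ell}|p_i(y)|$. These bounds give the claim. ∎

### C.2 Proof of Theorem 2

Let $M=(M_1,\dots,M_\ell)$ and $\rho(u,u')=\|M(u)-M(u')\|_\infty$. By Lemmas 1 and 5 with $R=\lambda$, the series $F(u,t)-F(u',t)$ satisfies the hypotheses of Lemma 4. Hence
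$$\rho(u,u')\lessapprox\|\Psi(u)-\Psi(u')\|\qquad\text{for }u,u'\in B_\lambda.\tag{10}$$

**Condition (C1).** We use the global Łojasiewicz inequality of [Hör58, Lemma 2]. If a real polynomial $P$ has a nonempty real zero set $\mathcal V$, then there are $C,\kappa>0$ such that
$$\operatorname{dist}(y,\mathcal V)\le C(1+\|y\|)^C|P(y)|^\kappa\quad\text{for all }y.$$
Apply it to $P=\sum_{j\le\ell}p_j^2$, whose zero set contains the diagonal. For $u,u'\in\mathcal U\cap B_\lambda$, we obtain $(v,v')\in\mathcal V$ within distance $\lessapprox\rho(u,u')^{2\kappa}$ of $(u,u')$.

By the definition of $\ell$, every $p_j$ vanishes at $(v,v')$. Lemma 2 now gives $|\eta(u)-\eta(u')|\lessapprox\rho^{2\kappa\beta}$. Since $\eta$ is bounded, the exponent can be lowered to $\gamma=\beta\min\{1,2\kappa\}$. Together with (10), this proves (C1) on $E=\mathcal U$.

**Condition (C2).** Choose $u_0$ with an orbit of maximal dimension. Let $\mathfrak g$ be the Lie algebra of $\mathsf G$, and let $\mathcal S=(\mathfrak gu_0)^\perp$, a subspace of dimension $r$.

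Every orbit meets $\mathcal S$. Indeed, if $g\in\mathsf G$ maximizes $\langle gu,u_0\rangle$, then $0=\langle Agu,u_0\rangle=-\langle gu,Au_0\rangle$ for all $A\in\mathfrak g$.

By (4), $\Phi(gu)=\Phi(u)$, so $\Psi(B_\lambda)=\Psi(\mathcal S\cap B_\lambda)$. By Lemma 1 and (8), the Lipschitz constant of $\Psi$ on $B_\lambda$ is $\lessapprox\sigma^{\ell-1}$. A grid on $\mathcal S\cap B_\lambda$ gives (C2) with $b=(\ell-1)r$. Theorem 1 proves part (a).

Part (b) needs one more lemma.

**Lemma 6.** For Lebesgue almost every $u$, there is $C_u$ such that the fiber $\mathcal F_u=M^{-1}(M(u))$ satisfies
$$\operatorname{dist}(u',\mathcal F_u)\le(2+\|u'\|)^{C_u}\rho(u,u')\qquad\text{for all }u'\in\mathbb R^m.$$

*Proof.* Let $q$ be the maximal rank of $DM$. The case $q=0$ is trivial. Otherwise, choose $q$ coordinates of $M$ forming a map $\pi:\mathbb R^m\to\mathbb R^q$ whose differential has rank $q$ somewhere. A nonzero polynomial minor vanishes only on a null set, so $\pi$ is a submersion almost everywhere.

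By Sard's theorem, the critical values of $\pi$ form a null set. Its preimage is null as well, since $\pi$ is a submersion almost everywhere. Fix $u$ outside this preimage.

Near any $v\in\mathcal F_u$, complete $\pi$ to smooth coordinates $(\pi,\chi)$ on a product neighborhood. Since $DM$ has rank at most $q$, the map $M$ does not depend on $\chi$. For $u'$ near $v$, the point with coordinates $(\pi(v),\chi(u'))$ therefore lies in $\mathcal F_u$. Its distance from $u'$ is at most $C_v\,\rho(u,u')$.

On compact sets disjoint from $\mathcal F_u$, the function $\rho(u,\cdot)$ is bounded below. By compactness,
$$K(R)=\sup_{u'\in B_R\setminus\mathcal F_u}\frac{\operatorname{dist}(u',\mathcal F_u)}{\rho(u,u')}$$
is finite for every $R$. This function is nondecreasing, and it is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function of one variable grows at most polynomially [BCR98, Proposition 2.6.1], which proves the lemma. ∎

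For an integer $K$, let $E_K$ be the closed set of $u\in\mathcal U$ such that
$$|\eta(u)-\eta(u')|\le(2+\|u'\|)^K\rho(u,u')^\beta\qquad\text{for all }u'\in\mathcal U.$$
Apply Lemma 2 with $v=u$ and with $v'$ a nearest point of $\mathcal F_u$ to $u'$. By Lemma 6, $\mathbb P[U\in E_K]\to1$ as $K\to\infty$ whenever $U$ has a density.

By (10), the first layer has type $(\ell,(\ell-1)r,r,\beta)$ on each $E_K$. Let $v$ be the bound stated in (b). If $v>1$, there is nothing to prove. Otherwise $v\ge v_0$ for large $n$, and (6) bounds the failure probability on $E_K$ by $n^{-2\delta+o(1)}$. Let $n\to\infty$ and then $K\to\infty$. ∎

**Proof of Remark 2.** The Mahalanobis distance is invariant under invertible linear maps, so assume the map is the identity. With probability $1-C/n$, every entry of the sample covariance is within $\lessapprox n^{-1/2}$ of the identity, and all squared distances used are $\lessapprox d$.

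The operator-norm error is then $\lessapprox d/\sqrt n$. We may assume it is at most $1/2$, since otherwise the claimed bound is trivial. Each squared distance therefore changes by $\lessapprox d^2/\sqrt n$. Changing every log-weight by at most $\epsilon$ changes a vote by at most $2\epsilon$. The proof of Theorem 1 now applies with $\nu\lessapprox d^2/\sqrt n$. ∎

### C.3 Proof of Theorem 3

In this subsection write $\ell=\ell_*$. Let $\Pi_j$ be the orthogonal projection onto $\mathcal K_j^\perp$. Then $M_j=M_j\circ\Pi_j$, and $\Pi_j=\Pi_\ell$ for $j\ge\ell$. Let $\zeta_i\sim\mathcal N(0,I_m)$ be the signal part of $\xi_i$.

**The shifts.** For large $n$, with probability at least $1-1/n$, all the $\zeta_i$ lie in $B_\lambda$ and
$$\max_{i\le J}|p(\zeta_i)|\ge c\|p\|_1\quad\text{for every polynomial }p\text{ of degree at most }\ell.\tag{11}$$
To see this, let $N$ be the dimension of this space of polynomials. Evaluation at $N$ independent Gaussian points is almost surely injective, because its determinant is a nonzero polynomial in the points. For small $c$, a block of $N$ points therefore satisfies (11) with probability at least $1/2$. There are $\lfloor J/N\rfloor$ independent blocks, and $J\ge\lambda^2$.

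Fix such shifts. For $u,u'\in B_\lambda$, put
$$v=u-u',\qquad\rho=\|\Pi_\ell v\|,\qquad P_j(y)=M_j(u+y)-M_j(u'+y).$$
By (8),
$$|P_j(\zeta_i)|\le\lambda^{Cj}\|\Pi_jv\|\le\lambda^{Cj}\rho\qquad\text{for all }i,j.\tag{12}$$

**Condition (C1).** Let $\Delta_vp(y)=p(y+v)-p(y)$. On polynomials of degree at most $\ell$,
$$\partial_v=\log(1+\Delta_v)=\sum_{k=1}^\ell\frac{(-1)^{k-1}}k\Delta_v^k.$$
Translations by vectors in $B_{2\lambda}$ have norm at most $\lambda^C$ on this space, and $\Delta_vM_j=P_j(\cdot-u')$. Hence $\|\partial_vM_j\|_1\le\lambda^C\|P_j\|_1$ for $j\le\ell$.

The map $v\mapsto\max_{j\le\ell}\|\partial_vM_j\|_1$ is a seminorm with kernel $\mathcal K_\ell$, so its value is at least $c\rho$. By (11), some $i$ satisfies
$$\max_{j\le\ell}|P_j(\zeta_i)|\ge\lambda^{-C}\rho.$$
Together with (12), this lets us apply Lemma 4 to $F(u+\zeta_i,t)-F(u'+\zeta_i,t)$. We get $\rho\lessapprox\|\Psi(u)-\Psi(u')\|$.

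Every $M_j$ takes the same value at $u$ and at $u'+\Pi_\ell v$. For $u,u'\in\mathcal U$, Lemma 2 then gives $|\eta(u)-\eta(u')|\le2L\rho^\beta$. So (C1) holds with $\gamma=\beta$.

**Condition (C2).** Summing the series with (12) gives
$$\|\Psi(u)-\Psi(u')\|\le\Lambda\max_{j\le\ell}\sigma^{\ell-j}\|\Pi_jv\|,\qquad1\le\Lambda\lessapprox1.$$
Let $m_j=\dim(\mathcal K_{j-1}\cap\mathcal K_j^\perp)$. Cover $\Pi_\ell B_\lambda$ by boxes whose sides in these $m_j$ directions have length $s\sigma^{j-\ell}/(\Lambda\sqrt m)$. Points projecting to the same box are within $\Psi$-distance $s$. The number of boxes is
$$\lessapprox\prod_{j\le\ell}(\sigma^{\ell-j}/s)^{m_j}\le\sigma^{b_*}s^{-m},$$
because $\sum_j(\ell-j)m_j=b_*$. The first layer has type $(\ell_*,b_*,m,\beta)$ on $\mathcal U$, and Theorem 1 completes the proof. ∎

### C.4 Proof of Corollary 1

Here $\beta=1$. Condition (2) holds with $\alpha=1$, because $2U_1-U_2$ has a bounded density. The function
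$$g(u)=\eta(u)-\frac12=\frac{\sinh2u_1-\sinh u_2}{2(\cosh2u_1+\cosh u_2)}$$
is odd. Let $w=\mathbb E[g(U)U]$, $w'=\mathbb E[g(U)\|U\|^2U]$ and $\tau=\mathbb E\|U\|^2$. By (5),
$$M_1(u)=2\langle w,u\rangle,\qquad M_2(u)=-2\langle w'-\tau w,u\rangle.$$

We check that $w$ and $w'$ are linearly independent. By reflecting each coordinate, $w_1>0>w_2$. The ratios $w_1'/w_1$ and $w_2'/w_2$ are the means of $\|u\|^2$ under densities on $[0,1]\times[0,4]$ proportional, respectively, to
$$\frac{u_1\sinh2u_1}{\cosh2u_1+\cosh u_2}\qquad\text{and}\qquad u_2\cdot\frac{\sinh u_2}{\cosh2u_1+\cosh u_2}.$$
The first density decreases in $u_2$, so $w_1'/w_1\le1+16/3<8$. The second is $u_2$ times a function increasing in $u_2$, so
$$w_2'/w_2\ge\int_0^4y^3\,dy\Big/\int_0^4y\,dy=8.$$

Thus $(M_1,M_2)$ is an invertible linear map. The polynomials $p_1,p_2$ generate the ideal $(u_1-u_1',u_2-u_2')$, which contains every $p_j$. So $\ell=2$ and $\rho(u,u')\ge c\|u-u'\|$, and (10) gives (C1) with $\gamma=1$. Condition (C2) holds with $r=b=2$ as in Appendix C.2. Substituting into (7) proves the claim. ∎

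### C.5 Proof of Theorem 4

**The signals.** For $i\ge1$, let $g_i$ be a nonzero 1-Lipschitz function supported in $[2^{-i},2^{1-i}]$ and orthogonal to all polynomials of degree at most $4i$. A small multiple of the $(4i+1)$th derivative of a smooth bump has these properties. For $\omega\in\{\pm1\}^{\mathbb N}$, put
$$\eta_\omega=\frac12+\frac12\sum_i\omega_ig_i.$$
Each $\eta_\omega$ is 1-Lipschitz and takes values in $[0,1]$. Let $\omega^{(i)}$ denote $\omega$ with its $i$th sign flipped.

**The noise.** Fix $B$, and let $q=2B+1$ and $n=d^B$. For a query $(u,z)$, let $\varphi$ be the density of $\|Z-z\|^2$. This variable is the sum of a $\chi^2_{d-1}$ variable and an independent term.

The $\chi^2_{d-1}$ variable is a sum of $q$ independent Gamma variables with shape $(d-1)/(2q)$ and scale 2. For large $d$, each has a unimodal density with maximum at most $C_qd^{-1/2}$. The $L^1$ norm of its derivative is twice that maximum. Placing one derivative on each factor of the convolution gives
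$$\|\varphi^{(q)}\|_{L^1}\le C_qd^{-q/2}\qquad\text{uniformly in }z.$$

**Flipping one sign.** Let $i\ge B$. The total variation distance between the laws of $(\|X_1-x\|^2,Y_1)$ under $\omega$ and $\omega^{(i)}$ is
$$\int\Big|\int_0^1g_i(y)\,\varphi\big(s-(y-u)^2\big)\,dy\Big|\,ds.$$
Expand $\varphi$ around $s$ to order $q-1$. The Taylor polynomial has degree at most $4B$ in $y$, so it integrates to zero against $g_i$. Since $(y-u)^2\le1$ and $|g_i|\le1$, the integral remainder contributes at most $\|\varphi^{(q)}\|_{L^1}/q!$.

For every query, the two laws of the rule's whole input are therefore within total variation $C_qnd^{-q/2}=C_qd^{-1/2}$. The two Bayes classifiers disagree wherever $g_i\ne0$. Writing $\mathcal E_d(\omega)$ for the excess risk, we obtain
$$\mathcal E_d(\omega)+\mathcal E_d(\omega^{(i)})\ge\big(1-C_qd^{-1/2}\big)\int_0^1|g_i|.\tag{13}$$

**One signal for all $B$.** Give $\omega$ the uniform product measure, and consider the Borel set $A_B=\{\omega:\mathcal E_d(\omega)\to0\}$. By (13), it is disjoint from its flip $A_B^{(i)}$ for every $i\ge B$. Hence
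$$\mathbb P\big[A_B\,\triangle\,A_B^{(i)}\big]=2\,\mathbb P[A_B].$$
The left side tends to zero as $i\to\infty$, because $A_B$ can be approximated in measure by sets depending on finitely many signs. So $\mathbb P[A_B]=0$ for every $B$. Any $\omega$ outside $\bigcup_BA_B$ proves the theorem. ∎
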